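# Exact Uniform Rate Exponents for Additive Hazard Regression under a Norm Equivalence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truong and Stone obtained optimal $L_\infty$ rates for saturated hazard regression, assuming of the design only that the empirical and Lebesgue $L_2$ norms are equivalent on the spline space. They asked whether their results extend to additive models. Under the additive version of their design condition, the answer is negative whenever there are $M\ge3$ covariates. Let $\kappa>1$ be the permitted ratio of the two constants in the equivalence. Suppose that the log-hazard function has $p$-smooth components with $p>1/2$, and that the condition is imposed on splines with $K\asymp n^{1/(2p+1)}$ knots. Then the minimax $L_\infty$ rate for the least favorable design is $n^{-\alpha+o(1)}$, where

$$\alpha=\frac p{2p+1}\cdot\frac p{p+\gamma},\qquad \gamma=\frac{\log(M-1)}{2\log(M-1)+2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}} .$$

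The upper bound rests on an $L_s$ inequality for additive functions that holds for $2\le s<1/\gamma$ and fails for $s>1/\gamma$. We also construct a covariate density that has uniform marginals and is bounded below, but is unbounded at one point. Under this density, the worst-case $L_\infty$ error of the spline maximum likelihood estimate exceeds the usual rate by a power of $n$ whenever $K\to\infty$ and $K^2=o(n^{1-\epsilon})$.

*AMS subject classifications.* Primary 62G20; secondary 62N02, 62C20, 41A15.

*Key words and phrases.* Additive model; Condition number; Hazard function; Minimax rate; Polynomial splines; Survival function.

## 1 Introduction

Let $T$ be a survival time and $C$ a censoring time, independent of each other given a covariate vector $\mathbf x=(x_1,\dots,x_M)$. We observe $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. Write $\phi(t|\mathbf x)$ for the log-hazard function of $T$. It determines the hazard, cumulative hazard, survival and density functions through

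$$\lambda=\exp\phi,\qquad H(t|\mathbf x)=\int_0^t\lambda(u|\mathbf x)\,du,\qquad S=\exp(-H),\qquad f=\lambda S .$$

In hazard regression (HARE), $\phi$ is estimated by maximum likelihood in a space of splines [Kooperberg et al. (1995a)]. For the additive model

$$\phi(t|\mathbf x)=\phi_0(t)+\phi_1(x_1)+\dots+\phi_M(x_M)\tag{1.1}$$

with $p$-smooth components, the nonadaptive estimate has the $L_2$ rate $n^{-p/(2p+1)}$, whatever the value of $M$ [Kooperberg et al. (1995b)].

Truong and Stone (1996) established $L_\infty$ rates and asymptotic normality for saturated models. Their design is fixed. It need only make the empirical $L_2$ norm equivalent to the Lebesgue $L_2$ norm on the splines in $\mathbf x$, and the constants in this equivalence have no effect on the rates. They left the extension to additive and other unsaturated models as an open problem.

Later $L_\infty$ theory for series estimates includes Huang (2003), Chen and Christensen (2015) and Cattaneo et al. (2024). The sharp bounds for splines in these papers use locally supported bases, which additive spaces lack. Pointwise results for additive models, such as those of Mammen et al. (1999) and, for hazards, Linton et al. (2003), assume regular covariate densities. Meanwhile, norm equivalence has become a standard hypothesis in the $L_2$ theory of additive models; Guo and Zhang (2019) verify it for Gaussian copulas.

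The present paper determines how much pointwise accuracy this hypothesis provides in the model (1.1). With two covariates, the usual exponent is attainable. With three or more it is not, and the exact exponent depends both on the number of covariates and on the constants in the equivalence. Our examples do not have densities bounded both above and below, and we make no negative claim under that stronger assumption.

The analytic core is a sharp range of $s$ for which $L_2$ norm equivalence of additive functions implies an $L_s$ inequality. The closest work known to us concerns sums of marginal subspaces of $L_s$. Rüschendorf and Thomsen (1998) study when such sums are closed, and Feshchenko (2016) gives sufficient conditions for them to be complemented. We know of no earlier determination of the range of $s$ from the $L_2$ constants.

Several ideas are borrowed. The improvement of an $L_2$ estimate to a range of $s$ governed by a condition number goes back to Meyers (1963) for elliptic equations, and the use of powers of the unknown function as test functions goes back to Moser (1960). The contrast between two and three summands is familiar from the theory of superpositions [Sternfeld (1986)]. The estimate in Section 5 is a minimum distance estimate in the spirit of Yatracos (1985).

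Section 2 states the results: the $L_s$ inequality (Theorem 1), the least favorable designs (Theorem 2), the minimax exponent (Theorem 3) and the failure of the HARE estimate under a fixed density (Theorem 4). Sections 3–6 contain the proofs, in the same order.

## 2 Statements of results

We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed parameters below, but not on $n$, $K$, the design or the distributions of $T$ and $C$. The $L_s$ norms for Lebesgue measure and for a measure $\mu$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,\mu}$.

### 2.1 The additive model

Let $\mathcal T=[0,1]$ and $\mathcal X=[0,1]^M$ with $M\ge2$. The observations $(Y_i,\delta_i)$, $1\le i\le n$, are independent and correspond to design points $\mathbf x_i\in\mathcal X$.

Fix $p>1/2$, $D>0$ and $0<c_0<1$, and let $m_0$ be the largest integer less than $p$. For a function $u$ on $[0,1]$, set

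$$|u|_p=\sup_{y\ne y'}\frac{|u^{(m_0)}(y)-u^{(m_0)}(y')|}{|y-y'|^{p-m_0}},\qquad \|u\|_{(p)}=|u|_p+\sum_{k=0}^{m_0}\|u^{(k)}\|_\infty .$$

**Condition 1** *$\phi$ belongs to the class $\mathcal F$ of functions (1.1) with $\|\phi_j\|_{(p)}\le D$ for $0\le j\le M$.*

**Condition 2** *$P(0\le C\le1\mid\mathbf x)=1$ and $P(C=1\mid\mathbf x)\ge c_0$ for $\mathbf x\in\mathcal X$.*

### 2.2 Additive splines and the design condition

Divide $[0,1]$ into intervals $I_1,\dots,I_K$ of equal length. Fix integers $m>q\ge-1$. Let $\mathcal S$ consist of the functions that are polynomials of degree at most $m$ on each $I_k$ and, if $q\ge0$, have $q$ continuous derivatives. Its B-splines $B_i$ are nonnegative and sum to one, and each is supported on at most $m+1$ consecutive intervals.

Let $\mathcal A_K$ be the space of functions $\sum_{j=1}^Mg_j(x_j)$ with $g_j\in\mathcal S$. Let $G$ be the space of functions $g_0(t)+g(\mathbf x)$ with $g_0\in\mathcal S$ and $g\in\mathcal A_K$. By equivalence of norms on polynomials,

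$$\|g\|_\infty\lesssim K^{1/2}\|g\|_2,\qquad g\in G.\tag{2.1}$$

Fix $\kappa>1$. A probability measure $\mu$ on $\mathcal X$ is called *$\kappa$-regular* on a linear space containing the constants if there is an $a>0$ such that

$$a\|g\|_2^2\le\|g\|_{2,\mu}^2\le\kappa a\|g\|_2^2\tag{2.2}$$

for all $g$ in that space. Taking $g=1$ shows that $1/\kappa\le a\le1$.

**Condition 3** *The empirical distribution $\mu_n$ of $\mathbf x_1,\dots,\mathbf x_n$ is $\kappa$-regular on $\mathcal A_K$.*

REMARK. This is Condition 3 of Truong and Stone with the tensor product space replaced by the additive space. The additive form of their second requirement, a bound on sums of B-splines over the design, follows from it; see the proof of Lemma 2. The tensor product condition itself forces $K^M\le n$, which excludes $K\asymp n^{1/(2p+1)}$ when $M>2p+1$.

**Condition 4** *$K=K_n\to\infty$ and $K^2=o(n^{1-\epsilon})$ for some $\epsilon>0$.*

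Throughout the paper,

$$r=M-1,\qquad\theta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\gamma=\frac{\log r}{2\log(r\theta)} .$$

If $M=2$, then $\gamma=0$ and we read $1/\gamma$ as $\infty$. If $M\ge3$, then $0<\gamma<1/2$, and $\gamma\to1/2$ as $\kappa\to\infty$ or $M\to\infty$.

**Theorem 1** *Let $2\le s<1/\gamma$ and $u(\mathbf x)=\sum_{j=1}^Mu_j(x_j)$.*

(i) *If $\mu$ is $\kappa$-regular on all bounded measurable additive functions, then $\|u\|_s\lesssim\|u\|_{s,\mu}$ for all such $u$.*

(ii) *If $K$ is sufficiently large and $\mu$ is $\kappa$-regular on $\mathcal A_K$, then*

$$\|u\|_s\lesssim\|u\|_{s,\mu}+K^{-p}\sum_j|u_j|_p .\tag{2.3}$$

*The constants do not depend on $\mu$, $K$ or $u$. If $M\ge3$ and $s>1/\gamma$, neither inequality holds with such a constant.*

The proof of Theorem 1 is given in Section 3.

### 2.3 Optimal rates of convergence

Fix an interior point $\mathbf x^\circ$ of $\mathcal X$.

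**Theorem 2** *Suppose Condition 4 holds. Let $\varepsilon>0$ and set $y_n=K^{-p^2/(p+\gamma)-\varepsilon}$. For all large $n$ there are designs satisfying Condition 3 with the following properties.*

(i) *Some $\phi^{[n]}\in\mathcal F$, not depending on $t$, vanishes at every design point and satisfies $\phi^{[n]}(\mathbf x^\circ)\ge y_n$.*

(ii) *Let $C\equiv1$ and $t\in\mathcal T$. For every sequence of estimates $\widetilde\phi_n$ there is a single $\phi\in\mathcal F$ such that $P(|\widetilde\phi_n(t|\mathbf x^\circ)-\phi(t|\mathbf x^\circ)|\ge y_n)\ge1/3$ for infinitely many $n$.*

The proof of Theorem 2 is given in Section 4. The designs form a triangular array.

Let $\phi^*$ maximize the expected log-likelihood over $G$, and set $\rho=\inf_{g\in G}\|g-\phi\|_\infty$. The theory of Truong and Stone starts from the bound $\|\phi^*-\phi\|_\infty\lesssim\rho$, which they prove uniformly over Hölder balls. For $\phi=\phi^{[n]}$ we have $\phi^*=0$, while $\rho\lesssim K^{-p}$ if $m\ge m_0$. Hence

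$$\|\phi^*-\phi\|_\infty\gtrsim K^{p\gamma/(p+\gamma)-\varepsilon}\rho .$$

Thus the bound fails by a power of $K$ for every $M\ge3$ and every $\kappa>1$.

For $\omega$ equal to any of $\phi,\lambda,H,S,f$, define

$$R_n(\omega)=\sup_{\text{designs}}\ \inf_{\widetilde\omega}\ \sup_{\phi,\ \text{censoring}}E\|\widetilde\omega-\omega\|_\infty ,$$

where the suprema are subject to Conditions 1–3 and the infimum is over all estimates. Define $R_n^\circ(\omega)$ in the same way with the loss $\sup_t|\widetilde\omega(t|\mathbf x^\circ)-\omega(t|\mathbf x^\circ)|$.

**Theorem 3** *Let $K\asymp n^{1/(2p+1)}$. For each of the five choices of $\omega$, both $R_n(\omega)$ and $R_n^\circ(\omega)$ equal $n^{-\alpha+o(1)}$, where*

$$\alpha=\frac p{2p+1}\cdot\frac p{p+\gamma}.$$

The proof of Theorem 3 is given in Section 5. For example, if $M=3$, $\kappa=9$ and $p=2$, then $\gamma=1/4$ and the exponent is $16/45$ rather than $2/5$.

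### 2.4 Maximum likelihood estimation under a fixed density

The HARE estimate $\widehat\phi$ maximizes

$$\ell(g)=\sum_i\Big(\delta_ig(Y_i|\mathbf x_i)-\int_0^{Y_i}\exp g(t|\mathbf x_i)\,dt\Big),\qquad g\in G,$$

and $\widehat S$ is the corresponding survival function. The designs in Theorem 2 are tailored to $K$. For $\widehat\phi$, a loss occurs even under a single covariate distribution that is regular at every scale, and changing $K$ does not remove it.

**Theorem 4** *Let $M\ge3$ and $0<\gamma'<\gamma$. There is a density $f_X$ on $\mathcal X$ that has uniform marginals, is bounded away from zero, is bounded outside each neighborhood of the origin, and has the following property. Let the covariates be drawn independently from $f_X$, and let $K$ be any sequence satisfying Condition 4. Then there are log-hazard functions and censoring distributions, depending on $n$ and satisfying Conditions 1 and 2, such that:*

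(i) *With probability tending to one, Condition 3 holds, $\widehat\phi$ exists, and*

$$\|\widehat\phi-\phi\|_\infty\gtrsim K^{\gamma'-p}+\sqrt{K/n}\ \ge\ n^{-(p-\gamma')/(2(p-\gamma')+1)}.$$

(ii) *If $K\le n^{1/(2(p-\gamma')+1)}$, there are nonrandom points $\mathbf x_n^\circ$ such that, for $0<t\le1$,*

$$\sqrt{n/K}\,|\widehat\phi(t|\mathbf x_n^\circ)-\phi(t|\mathbf x_n^\circ)|\to\infty\quad\text{and}\quad\sqrt{n/K}\,|\widehat S(t|\mathbf x_n^\circ)-S(t|\mathbf x_n^\circ)|\to\infty$$

*in probability.*

The proof of Theorem 4 is given in Section 6. It also shows that $\|\widehat\phi\|_\infty=o_p(1)$ in this example. By Conditions 1–3 and (2.1), the standard errors obtained from the information matrix are then $O_p(\sqrt{K/n})$. In case (ii) the usual confidence intervals at $\mathbf x_n^\circ$ therefore have coverage tending to zero. This case includes choices of $K$ that exceed $n^{1/(2p+1)}$ by a power of $n$, for which bias would ordinarily be regarded as negligible.

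## 3 Proof of Theorem 1

Write $y^{\langle\sigma\rangle}=\operatorname{sgn}(y)|y|^\sigma$. The idea is that if the $u_j$ are large and nearly cancel, then the $u_j^{\langle\sigma\rangle}$ partly cancel as well, whereas the $|u_j|^\sigma$ do not. Regularity limits the discrepancy between these two sums.

**Lemma 1** *Let $\sigma\ge1$ and $\vartheta>(r^{\sigma-1}-1)/(r^{\sigma-1}+1)$. There is a constant $c_1$ such that*

$$\Big|\sum_jy_j^{\langle\sigma\rangle}\Big|\le\vartheta\sum_j|y_j|^\sigma+c_1\Big|\sum_jy_j\Big|^\sigma,\qquad\mathbf y\in\mathbf R^M.$$

**Proof.** Suppose first that $\mathbf y\ne\mathbf 0$ and $\sum y_j=0$. Scale $\mathbf y$ so that its positive entries sum to $1$. The positive entries and the negative entries each number at most $r$, so the sum of $|y_j|^\sigma$ over either group lies in $[r^{1-\sigma},1]$. Consequently,

$$\frac{|\sum y_j^{\langle\sigma\rangle}|}{\sum|y_j|^\sigma}\le\frac{1-r^{1-\sigma}}{1+r^{1-\sigma}}<\vartheta .$$

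Thus $|\sum y_j|$ is bounded away from zero on the compact set where $\sum|y_j|^\sigma=1$ and $|\sum y_j^{\langle\sigma\rangle}|\ge\vartheta$. The result follows by homogeneity. ∎

On an interval $U\subset[0,1]$, a function $v$ differs from its Taylor polynomial of degree $m_0$ by at most $|v|_p|U|^p$. Equivalence of norms on polynomials therefore gives

$$\sup_U|v|\lesssim\Big(\frac1{|U|}\int_U|v|^s\Big)^{1/s}+|v|_p|U|^p.\tag{3.1}$$

The next lemma transfers (2.2) from splines to powers of smooth functions.

**Lemma 2** *Let $s=2\sigma\ge2$ and $\eta>0$. There is a constant $c_\eta$ such that the following holds for all large $K$. Let $\mu$ satisfy (2.2) on $\mathcal A_K$, and let $w=c+\sum_jw_j(x_j)$, where $c\in\mathbf R$ and each $w_j$ is $u_j^{\langle\sigma\rangle}$ or $|u_j|^\sigma$. Then*

$$\sqrt a\,\|w\|_2-\mathcal E\le\|w\|_{2,\mu}\le\sqrt{\kappa a}\,\|w\|_2+\mathcal E,\qquad \mathcal E=\eta\sum_j\|u_j\|_s^\sigma+c_\eta\Big(K^{-p}\sum_j|u_j|_p\Big)^\sigma.$$

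**Proof.** Let $I_k^*$ be the union of the supports of the B-splines that do not vanish identically on $I_k$. Its length is at most $(2m+1)/K$. The sum of these B-splines lies between 0 and 1 and equals 1 on $I_k$. Applying (2.2) to this sum gives $\mu\{x_j\in I_k\}\lesssim1/K$.

Choose $\xi_i$ in the support of $B_i$ and set $\bar w_j=\sum_iw_j(\xi_i)B_i$. On $I_k$, the error $|w_j-\bar w_j|$ is at most the oscillation $\operatorname{osc}(w_j;I_k^*)$.

Let $2m+1\le R\le K$. Choose an interval $U_k\subset[0,1]$ of length $R/K$ containing $I_k^*$, and set

$$\alpha_k=\Big(\frac KR\int_{U_k}|u_j|^s\Big)^{1/s},\qquad d=|u_j|_p(R/K)^p .$$

By (3.1), $u_j$ and its Taylor polynomial are $O(\alpha_k+d)$ on $U_k$. By Markov's inequality for polynomials, the derivative of the Taylor polynomial is $O((K/R)(\alpha_k+d))$ there. Hence $\operatorname{osc}(u_j;I_k^*)\lesssim\alpha_k/R+d$, and

$$\operatorname{osc}(w_j;I_k^*)\lesssim(\alpha_k+d)^{\sigma-1}(\alpha_k/R+d)\le R^{-1}(\alpha_k+Rd)^\sigma ,$$

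with constants independent of $R$. No point lies in more than $2R$ of the $U_k$, so $K^{-1}\sum_k\alpha_k^s\le2\|u_j\|_s^s$. It follows that

$$\|w_j-\bar w_j\|_2+\|w_j-\bar w_j\|_{2,\mu}\lesssim R^{-1}\big[\|u_j\|_s^\sigma+(Rd)^\sigma\big].$$

Now apply (2.2) to $c+\sum\bar w_j$ and take $R$ large. ∎

### Proofs of (i) and (ii)

We prove (ii). Write $u=c+\sum u_j$ with $\int u_j=0$, and let $\Delta$ denote the right side of (2.3). Here $\|u\|_2^2=c^2+\sum\|u_j\|_2^2$, so Lemma 2 with $\sigma=1$ and small $\eta$ yields

$$|c|+\sum_j\|u_j\|_2\lesssim\Delta.\tag{3.2}$$

Now let $\sigma=s/2$. The assumption $s<1/\gamma$ is equivalent to $r^{\sigma-1}<\theta$. Since $(\theta-1)/(\theta+1)=\kappa^{-1/2}$, Lemma 1 holds with some $\vartheta<\kappa^{-1/2}$. Set

$$w=\sum_ju_j^{\langle\sigma\rangle},\qquad w^+=\sum_j|u_j|^\sigma,\qquad Z^2=\sum_j\|u_j\|_s^s,\qquad Z_1=\sum_j\|u_j\|_\sigma^\sigma .$$

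The coordinates are independent under Lebesgue measure, so $\|w\|_2^2$ and $\|w^+\|_2^2$ both differ from $Z^2$ by at most $Z_1^2$. Thus $\|w\|_2\ge Z-Z_1$ and $\|w^+\|_2\le Z+Z_1$. By Lemma 1 and (3.2),

$$\|w\|_{2,\mu}\le\vartheta\|w^+\|_{2,\mu}+c_1\|u-c\|_{s,\mu}^\sigma\le\vartheta\|w^+\|_{2,\mu}+O(\Delta^\sigma).$$

Applying Lemma 2 to both sides, we obtain

$$\sqrt a\,(Z-Z_1)\le\vartheta\sqrt{\kappa a}\,(Z+Z_1)+2\mathcal E+O(\Delta^\sigma).$$

Here $\vartheta\sqrt\kappa<1$, $a\ge1/\kappa$ and $\mathcal E\le\eta\sqrt MZ+c_\eta\Delta^\sigma$. Taking $\eta$ small gives $Z\lesssim Z_1+\Delta^\sigma$.

For every $\eta'>0$ there is a $c'$ such that $\|u_j\|_\sigma\le\eta'\|u_j\|_s+c'\|u_j\|_2$. This is trivial if $\sigma\le2$, and otherwise it follows from the Hölder and Young inequalities. With (3.2) and small $\eta'$ we conclude that $Z\lesssim\Delta^\sigma$. Together with (3.2), this proves (2.3).

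The same argument proves (i), with $\Delta=\|u\|_{s,\mu}$ and $\mathcal E=0$, since (2.2) then applies directly to $u$, $w$ and $w^+$.

### A family of regular measures

All our examples use the following construction. Fix $b>(r\theta)^2$ and set

$$\varrho=\frac r{\sqrt b},\qquad\kappa_0=\Big(\frac{1+\varrho}{1-\varrho}\Big)^2,\qquad\gamma_b=\frac{\log r}{\log b}.$$

Then $\kappa_0<\kappa$, and $\gamma_b\to\gamma$ as $b\downarrow(r\theta)^2$.

Let $1\le L\le\infty$, let $\varepsilon_0>0$ be small, and set $p_k=\varepsilon_0b^{-k}$ and $d_k=(1+r/b)p_k$. For each $j$, choose disjoint intervals $E_{jk}=[a_{jk},a_{jk}+d_k)\subset[0,1]$, $0\le k\le L$. Let $O_j$ be the complement of their union in $[0,1]$. Let $\mu$ be the distribution of a vector $\mathbf X$ drawn from the following mixture.

(a) For each $j$ and each $1\le k\le L$, with probability $p_k$: $X_j$ is uniform on $E_{jk}$, and $X_l$ is uniform on $E_{l,k-1}$ for $l\ne j$. The dependence among the coordinates is arbitrary.

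(b) For each $j$, with probability $p_0$: the coordinates are independent, $X_j$ is uniform on $E_{j0}$, and $X_l$ is uniform on $O_l$ for $l\ne j$.

(c) With the remaining probability: $\mathbf X$ is uniform on $O_1\times\dots\times O_M$.

**Lemma 3** *Let $\kappa_0<\kappa_1<\kappa$. If $\varepsilon_0$ is sufficiently small, then $\mu$ is $\kappa_1$-regular on all additive functions with square integrable components. The choice of $\varepsilon_0$ does not depend on $L$, the positions of the intervals or the dependence in* (a).

**Proof.** Write $g=c+\sum g_j$ with $\int_{O_j}g_j=0$, and set

$$q_k=\sum_j\frac1{d_k}\int_{E_{jk}}g_j^2,\qquad Q=\sum_{k=0}^Lp_kq_k,\qquad Q'=\sum_j\int_{O_j}g_j^2 .$$

Decompose $g(\mathbf X)=c+\xi+\xi'+\xi''$ as follows:

- $\xi$ is the distinguished term $g_j(X_j)$ in cases (a) and (b), and is zero in case (c);
- $\xi'$ is $\sum_{l\ne j}g_l(X_l)$ in case (a), and is zero otherwise;
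- $\xi''$ is the sum of the terms $g_l(X_l)$ with $X_l\in O_l$.

Then $E\xi^2=Q$. By the Schwarz inequality,

$$E\xi'^2\le r^2\sum_{k=1}^Lp_kq_{k-1}\le\varrho^2Q .$$

Hence $(1-\varrho)^2Q\le E(\xi+\xi')^2\le(1+\varrho)^2Q$.

The variable $\xi''$ has mean zero, is orthogonal to $\xi+\xi'$, and has variance $(1+O(\varepsilon_0))Q'$. Also, $E(\xi+\xi')$ and each $\int g_j$ are $O(\sqrt{\varepsilon_0Q})$, being integrals over sets of measure $O(\varepsilon_0)$. Up to errors that are $O(\sqrt{\varepsilon_0})(c^2+Q+Q')$, we therefore have

$$\|g\|_{2,\mu}^2=c^2+Q'+E(\xi+\xi')^2,\qquad\|g\|_2^2=c^2+Q'+(1+r/b)Q .$$

Since $(1-\varrho)^2\le1+r/b\le(1+\varrho)^2$, the ratio of these two quantities lies within $O(\sqrt{\varepsilon_0})$ of the interval with endpoints $(1\mp\varrho)^2/(1+r/b)$. The ratio of the endpoints is $\kappa_0$. ∎

**Lemma 4** *There is a $\kappa_2<\kappa$ with the following property. For large $K$, let $L$ be the largest integer with $(rb^p)^L\le K^p$. Then there are a measure $\mu'$, $\kappa_2$-regular on $\mathcal A_K$, and a function $V=\sum_jv_j(x_j)$ such that*

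$$V=0\quad\mu'\text{-a.e.},\qquad\|v_j\|_{(p)}\lesssim K^p,\qquad|V(\mathbf x^\circ)|=\|V\|_\infty=Mr^L,\qquad\|V\|_s\gtrsim r^Lb^{-L/s}.$$

**Proof.** Take $\varepsilon_0$ small enough that the intervals can be placed with $x_j^\circ$ at the midpoint of $E_{jL}$. In case (a), use a single uniform variable $U$ on $[0,1)$ for all the coordinates:

$$X_j=a_{jk}+d_kU,\qquad X_l=a_{l,k-1}+d_{k-1}U\quad(l\ne j).$$

In case (b), write $X_j=a_{j0}+d_0U$. Let $N=RK$, where $R$ is a fixed integer. Define $\mathbf X'$ by replacing $U$ with $\lfloor NU\rfloor/N$ in case (a) and with $(\lfloor NU\rfloor+\frac12)/N$ in case (b). Let $\mu'$ be the distribution of $\mathbf X'$.

Each coordinate moves by at most $1/N$, and the marginal densities of $\mu$ are bounded. Let $g\in\mathcal S$. If $X_j\in I_k$ is farther than $1/N$ from every knot, then $|g(X_j)-g(X_j')|\lesssim R^{-1}\sup_{I_k}|g|$. The remaining values of $X_j$ occupy length $2/N$ around each knot. There the difference is at most twice the supremum of $|g|$ on the adjacent intervals. Since $K^{-1}\sum_k\sup_{I_k}g^2\lesssim\|g\|_2^2$, we get

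$$E|g(X_j)-g(X_j')|^2\lesssim R^{-1}\|g\|_2^2 .$$

By Lemma 3, $\mu'$ is $\kappa_2$-regular on $\mathcal A_K$ for some $\kappa_2<\kappa$, once $R$ is large.

Let $\beta$ be an infinitely differentiable function with compact support in $(0,1)$ and $0\le\beta\le1=\beta(1/2)$. Set $v_j=0$ on $O_j$ and, for $0\le y<1$,

$$v_j(a_{jk}+d_ky)=\begin{cases}(-r)^k\beta(y),&1\le k\le L,\\ \beta(y)\cos^2(\pi Ny),&k=0.\end{cases}$$

At the rounded points the squared cosine equals 1 in case (a) and 0 in case (b). In case (a), with $U'$ the rounded value of $U$,

$$V(\mathbf X')=\big[(-r)^k+r(-r)^{k-1}\big]\beta(U')=0 .$$

In cases (b) and (c), every term of $V(\mathbf X')$ vanishes.

The pieces of $v_j$ have disjoint supports, so $\|v_j\|_{(p)}\lesssim N^p+(rb^p)^L\lesssim K^p$. The assertion about $V(\mathbf x^\circ)$ is immediate. The last bound follows by integrating over $E_{1L}\times O_2\times\dots\times O_M$. ∎

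### Proof of sharpness

Let $M\ge3$ and $s>1/\gamma$, and choose $b$ with $\gamma_b>1/s$. In Lemma 4, $\|V\|_s\gtrsim b^{L(\gamma_b-1/s)}\to\infty$ as $K\to\infty$. The right side of (2.3), computed for $V$ and $\mu'$, stays bounded. Thus (ii) fails.

For (i), use $\mu$ in place of $\mu'$ and omit the cosine factor. Then $|V|\le1$ $\mu$-almost everywhere, and again $\|V\|_s\to\infty$. This completes the proof of Theorem 1.

## 4 Proof of Theorem 2

**Lemma 5** *Let $\kappa_2<\kappa$ be fixed and let $K^2/n\to0$. A random sample of size $n$ from a measure that is $\kappa_2$-regular on $\mathcal A_K$ satisfies Condition 3 with probability tending to one, uniformly over such measures.*

**Proof.** Take a basis of $\mathcal A_K$ that is orthonormal for the measure. By (2.1) and (2.2), the sum of squares of its members is uniformly $O(K)$. The expected squared Frobenius distance between the empirical Gram matrix and the identity is therefore $O(K^2/n)$. ∎

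### Proof of (i)

Choose $b$ so that $p^2/(p+\gamma_b)<p^2/(p+\gamma)+\varepsilon$, and apply Lemma 4. By Lemma 5, some realization of a sample from $\mu'$ satisfies Condition 3 and lies in the zero set of $V$. Take it as the design.

Set $\phi^{[n]}=(-1)^LcK^{-p}V$, with a constant $c>0$ small enough that $\phi^{[n]}\in\mathcal F$. Since $r=b^{\gamma_b}$, the definition of $L$ gives $b^L\asymp K^{p/(p+\gamma_b)}$. Hence

$$\phi^{[n]}(\mathbf x^\circ)=\|\phi^{[n]}\|_\infty\asymp K^{-p}r^L\asymp K^{-p^2/(p+\gamma_b)}.\tag{4.1}$$

This quantity tends to zero, and its ratio to $y_n$ tends to infinity.

### Proof of (ii)

Start with $\psi_0=0$. Given $\psi_{l-1}$, choose $n_l>n_{l-1}$ so large that $2^{-l}\phi^{[n_l]}(\mathbf x^\circ)\ge4y_{n_l}$. The log-hazard functions $\psi_{l-1}$ and $\psi_{l-1}+2^{-l}\phi^{[n_l]}$ give the same distribution to the sample of size $n_l$. Under at least one of them, the error of $\widetilde\phi_{n_l}(t|\mathbf x^\circ)$ is at least $2y_{n_l}$ with probability at least $1/2$. Call that function $\psi_l$.

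The limit $\phi=\lim\psi_l$ belongs to $\mathcal F$. By (4.1), the $n_l$ can be chosen to grow so quickly that two things hold for every $l$. First, $\|\phi-\psi_l\|_\infty\le y_{n_l}$. Second, the distributions of the sample of size $n_l$ under $\phi$ and $\psi_l$ are within $1/6$ in total variation. The assertion follows.

## 5 Proof of Theorem 3

Since $R_n^\circ\le R_n$, it suffices to bound $R_n^\circ$ from below and $R_n$ from above.

### Proof of the lower bound

Condition 4 holds because $p>1/2$. For the design in Theorem 2 and $C\equiv1$, the log-hazard functions $0$ and $\phi^{[n]}$ give the same distribution to the data. At $\mathbf x^\circ$, the corresponding values of $\phi,\lambda,H,S$ at $t=1$, and of $f$ at $t=0$, differ by at least a constant multiple of $y_n$. Hence $R_n^\circ(\omega)\gtrsim y_n$, and $\varepsilon>0$ is arbitrary.

### Construction of an estimate

The maps from $\phi\in\mathcal F$ to $\lambda,H,S,f$ are Lipschitz in the supremum norm. It is therefore enough to find a suitable estimate of $\phi$ with values in $\mathcal F$.

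Write $x_0=t$. The difference of two members of $\mathcal F$ has the form $h=\sum_{j=0}^Mh_j(x_j)$, where $\int h_j=0$ for $j\ge1$ and $\|h_j\|_{(p)}\le D'$ for a constant $D'$. Integrating out the other variables shows that

$$\|h_j\|_s\le2\|h\|_s,\qquad0\le j\le M.\tag{5.1}$$

For each $I_l$ there is a list of $K^{O(1)}$ polynomials such that every $v$ with $\|v\|_{(p)}\le D'$ is within $O(K^{-p})$ of one of them on $I_l$. Such a list is obtained by rounding Taylor coefficients to multiples of $K^{-p}$.

For $1\le k\le(M+1)K$, let $\mathcal V_k$ consist of the functions $v=\sum_{j=0}^Mv_j(x_j)$ for which at most $k$ of the restrictions $v_j|_{I_l}$ are nonzero, and these restrictions come from the lists. Set

$$u_0=K^{-p}\log n,\qquad\mathcal U=\{2^lu_0:\ l\ge0,\ 2^lu_0\le D'\},\qquad z_k=\frac{k\log n}n .$$

Let $\mathcal D_k$ consist of the sets $\{v>(M+2)u\}$ and $\{v<-(M+2)u\}$ with $v\in\mathcal V_k$ and $u\in\mathcal U$. Then $\log|\mathcal D_k|\lesssim k\log n$.

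Let $\nu$ be the product of Lebesgue measure on $\mathcal T$ and $\mu_n$. For $A\subset\mathcal T\times\mathcal X$ and $g\in\mathcal F$, set

$$\Psi(A,g)=\frac1n\sum_i\Big(\delta_i1_A(Y_i,\mathbf x_i)-\int_0^{Y_i}1_A(t,\mathbf x_i)\exp g(t|\mathbf x_i)\,dt\Big)$$

and

$$N(A)=\frac1n\sum_i\int_0^{Y_i}1_A(t,\mathbf x_i)\,dt .$$

The summands in $\Psi(A,\phi)$ and in $N(A)$ are independent and uniformly bounded, and their average second moments are $O(\nu(A))$. Moreover, $E\Psi(A,\phi)=0$, and Conditions 1 and 2 give $EN(A)\gtrsim\nu(A)$.

By Bernstein's inequality and a union bound, there are constants $c_2,c_3>0$ such that, with probability at least $1-1/n$,

$$|\Psi(A,\phi)|\le c_2\big(\sqrt{\nu(A)z_k}+z_k\big),\qquad N(A)\ge c_3\nu(A)-c_2z_k\tag{5.2}$$

for all $k$ and all $A\in\mathcal D_k$.

Fix a sequence that is dense in $\mathcal F$ for the supremum norm. Let $\widetilde\phi$ be its first member $g$ such that

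$$|\Psi(A,g)|\le2c_2\big(\sqrt{\nu(A)z_k}+z_k\big)\quad\text{for all }k\text{ and }A\in\mathcal D_k,\tag{5.3}$$

and let $\widetilde\phi=0$ if there is none. When (5.2) holds, such a member exists.

### Proof of the upper bound

**Lemma 6** *Let $2\le s<1/\gamma$. If $n$ is large and (5.2) holds, then $\|\widetilde\phi-\phi\|_s\lesssim u_0$.*

**Proof.** Set $h=\widetilde\phi-\phi$. For $u\in\mathcal U$, let $k(u)$ be the number of pairs $(j,l)$ with $\sup_{I_l}|h_j|>u$. We claim that

$$\nu\{|h|>(2M+3)u\}\lesssim\frac{k(u)\log n}{nu^2}.\tag{5.4}$$

If $k(u)=0$, the set on the left is empty. Otherwise, approximate those $k=k(u)$ restrictions from the lists and replace the others by zero. This gives a $v\in\mathcal V_k$ with $|v-h|\le(M+1)u$.

The set $A=\{v>(M+2)u\}$ contains $\{h>(2M+3)u\}$, and $h>u$ on $A$. Hence $\Psi(A,\phi)-\Psi(A,\widetilde\phi)\gtrsim uN(A)$. By (5.2) and (5.3),

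$$u\,[c_3\nu(A)-c_2z_k]\lesssim\sqrt{\nu(A)z_k}+z_k .$$

Since $u\le D'$, this implies $\nu(A)\lesssim z_k/u^2$. Negative values of $h$ are treated in the same way, which proves (5.4).

By summing a geometric series and then using (3.1) and (5.1),

$$\sum_{u\in\mathcal U}u^sk(u)\lesssim\sum_{j,l}\sup_{I_l}|h_j|^s\lesssim K\big(\|h\|_s^s+K^{-ps}\big).$$

A dyadic decomposition of the values of $|h|$, together with (5.4), now gives

$$\int|h|^s\,d\nu\lesssim u_0^s+\frac{K\log n}{nu_0^2}\big(\|h\|_s^s+K^{-ps}\big).$$

The factor $K\log n/(nu_0^2)$ is $O(1/\log n)$.

Finally, apply (2.3) to $h(t|\cdot)$ and $\mu_n$ for each $t$, and integrate over $t$. We obtain

$$\|h\|_s^s\lesssim\int|h|^s\,d\nu+K^{-ps}\lesssim u_0^s+\frac{\|h\|_s^s}{\log n},$$

and the lemma follows. ∎

Apply (3.1) to each $h_j$ on intervals of length $u_0^{1/(p+1/s)}$. By Lemma 6 and (5.1), $\|h\|_\infty\lesssim u_0^{p/(p+1/s)}$ when (5.2) holds. Since $h$ is always bounded,

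$$E\|\widetilde\phi-\phi\|_\infty\lesssim(K^{-p}\log n)^{p/(p+1/s)}+n^{-1},$$

uniformly under Conditions 1–3. Letting $s\uparrow1/\gamma$ completes the proof of Theorem 3.

## 6 Proof of Theorem 4

### The density

Choose $b>(r\theta)^2$ and $1<z<r$ so that $\gamma''=\log z/\log b$ exceeds $\gamma'$. In the construction preceding Lemma 3, take $L=\infty$ and independent coordinates in case (a). Use the same intervals $E_k$ in every coordinate, placed consecutively so that they decrease to $0$. Apart from the point $0$, their complement is an interval $O$ ending at $1$.

The resulting measure $\mu_0$ has uniform marginals, because each $E_k$ receives mass $p_k+rp_{k+1}=d_k$. Define $\eta\in(0,1)$ by

$$\frac\eta{1-\eta}=\frac{(r-z)(1/z-r/b)}{1+r/b},\tag{6.1}$$

and set $d\mu=(1-\eta)\,d\mu_0+\eta\,d\mathbf x$. Let $f_X$ be the density of $\mu$. Then $f_X\ge\eta$. Outside any neighborhood of the origin only finitely many components of the mixture contribute, so $f_X$ is bounded there.

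Mixing with Lebesgue measure preserves regularity, since the two constants in (2.2) lie on either side of 1. By Lemma 3, $\mu$ is $\kappa_1$-regular on all square integrable additive functions, where $\kappa_1<\kappa$. Lemma 5 then gives the assertion about Condition 3.

Let $v=(-z)^k$ on $E_k$, and let $v$ be constant on $O$ with $\int v=0$. Since $z^2<b$, $v$ is square integrable. Set $V(\mathbf x)=\sum_jv(x_j)$. For $y\in E_k$ with $k\ge1$, (6.1) gives

$$E[V(\mathbf X)\mid X_j=y]=(-z)^k\Big(\eta+(1-\eta)\frac{p_k(1-r/z)+rp_{k+1}(r-z)}{d_k}\Big)=0 .$$

Thus $h(y)=E[V(\mathbf X)\mid X_j=y]$ is constant on $E_0$, constant on $O$ and zero elsewhere. It does not depend on $j$, and $\int h=0$. Consequently, for square integrable additive $g$,

$$\int Vg\,d\mu=\int\sum_jh(x_j)\,g(\mathbf x)\,d\mathbf x .\tag{6.2}$$

In other words, the unbounded function $V$ is the additive projection of the bounded function $\sum_jh(x_j)/f_X(\mathbf x)$.

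Let $\Omega$ be the union of the intervals $I_k$ that are contained in $E_0$ or in $O$. Define $g_K\in\mathcal A_K$ by

$$\int g_Kg\,d\mu=\int\sum_j(h1_\Omega)(x_j)\,g(\mathbf x)\,d\mathbf x,\qquad g\in\mathcal A_K.\tag{6.3}$$

**Lemma 7** $\|g_K\|_\infty\gtrsim K^{\gamma''}$ *for large $K$.*

**Proof.** Let $l$ be the integer with $b^l\le K<b^{l+1}$. Setting $v$ equal to zero on $\bigcup_{k>l}E_k$ changes it by $O(z^lK^{-1/2})$ in $L_2$. The truncated function is a step function whose jumps have total size $O(z^l)$. A unit step can be approximated from $\mathcal S$ with $L_2$ error $O(K^{-1/2})$. Hence $V$ is within $O(z^lK^{-1/2})$ of $\mathcal A_K$ in $L_2$. By regularity, the same bound holds for the distance from $V$ to its $L_2(\mu)$ projection onto $\mathcal A_K$.

Since $\|h-h1_\Omega\|_2\lesssim K^{-1/2}$, it follows from (6.2) and (6.3) that this projection is within $O(K^{-1/2})$ of $g_K$. Therefore $\|g_K-V\|_2\lesssim z^lb^{-l/2}$.

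The Lebesgue average of $V$ over $\{x_1\in E_k\}$ is $(-z)^k$. By the Schwarz inequality, the average of $g_K$ over this set differs from $(-z)^k$ by at most

$$d_k^{-1/2}\|g_K-V\|_2\lesssim z^k(z/\sqrt b)^{l-k}.$$

Take $l-k$ to be a sufficiently large constant. Then $\|g_K\|_\infty\ge z^k/2\gtrsim K^{\gamma''}$. ∎

### The log-hazard function and the censoring distribution

Choose a nonzero, infinitely differentiable function $\chi$ with compact support in $(0,1)$ that is orthogonal to the polynomials of degree at most $m$. The functions $y^i$ $(0\le i\le2m)$ and $y^i\chi(y)$ $(0\le i\le m)$ are linearly independent, because $\chi$ vanishes near $0$. There is therefore a bounded function $\widetilde\chi$ with

$$\int_0^1y^i\,\widetilde\chi(y)\,dy=0\quad(0\le i\le2m),\qquad\int_0^1y^i\,[\chi(y)\widetilde\chi(y)-1]\,dy=0\quad(0\le i\le m).$$

Extend both functions periodically, and set

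$$u(\mathbf x)=\sum_j\chi(Kx_j)1_\Omega(x_j),\qquad\zeta(\mathbf x)=\sum_j\widetilde\chi(Kx_j)(h1_\Omega)(x_j).$$

For $g,g'\in\mathcal A_K$,

$$\int\zeta gg'\,d\mathbf x=0,\qquad\int ug\,d\mu=0,\qquad\int u\zeta g\,d\mathbf x=\int g_Kg\,d\mu .\tag{6.4}$$

Each identity follows by integrating in one coordinate over each $I_k\subset\Omega$. For the second, note that $E[g(\mathbf X)\mid X_j=y]-g_j(y)$ is constant on $E_0$ and on $O$. For the third, the products of a term of $u$ and a term of $\zeta$ in different coordinates contribute nothing, because both terms have mean zero and $g$ is additive. The remaining products give the right side of (6.3).

Let $\phi(t|\mathbf x)=cK^{-p}u(\mathbf x)$, with $c>0$ fixed and small enough that $\phi\in\mathcal F$. Fix $\psi_0\in(c_0,1)$ and set

$$\psi(\mathbf x)=\psi_0\big[1+\tau\zeta(\mathbf x)/f_X(\mathbf x)\big],$$

with $\tau>0$ fixed and small enough that $c_0\le\psi\le1$. Let $C=1$ with probability $\psi(\mathbf x)$ and $C=0$ otherwise. Then Conditions 1 and 2 hold.

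Define

$$\langle g,g'\rangle=\iint gg'\,e^{-t}\psi(\mathbf x)\,dt\,d\mu(\mathbf x).$$

Let $\|\cdot\|$ be the associated norm, which is equivalent to $\|\cdot\|_2$ on $G$. Let $\Pi$ be the associated orthogonal projection onto $G$.

Since $\psi\,d\mu=\psi_0(d\mu+\tau\zeta\,d\mathbf x)$, (6.4) shows that $u-\tau g_K$ is orthogonal to $\mathcal A_K$. In particular it is orthogonal to the constants and hence, the measure being a product, to all functions of $t$. By Lemma 7,

$$\Pi\phi=c\tau K^{-p}g_K,\qquad\|\Pi\phi\|_\infty\gtrsim K^{\gamma''-p},\qquad\|\Pi\phi\|\le\|\phi\|_\infty\lesssim K^{-p}.\tag{6.5}$$

### Linearization of the estimate

Set $\varepsilon_n=K^{-p}+\sqrt{K/n}$. Since $p>1/2$ and Condition 4 holds, $\varepsilon_n=o(K^{-1/2})$. Define $W\in G$ by

$$\langle W,g\rangle=\frac1n\sum_i\Big(\delta_ig(Y_i|\mathbf x_i)-\int_0^{Y_i}g(t|\mathbf x_i)\lambda(t|\mathbf x_i)\,dt\Big),\qquad g\in G.\tag{6.6}$$

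**Lemma 8** *With probability tending to one, $\widehat\phi$ exists, is unique, and $\|W\|\asymp\sqrt{K/n}$. Moreover, $\|W\|_\infty=O_p(\sqrt{K\log K/n})$, $\|\widehat\phi\|_\infty=o_p(1)$, and*

$$\|\widehat\phi-\Pi\phi-W\|_\infty=o_p\big(\varepsilon_n+\|\Pi\phi+W\|_\infty\big).\tag{6.7}$$

**Proof.** Let $\mathbf e$ be the vector of an orthonormal basis of $G$, whose dimension is $I\asymp K$. By (2.1), $|\mathbf e|^2\lesssim K$ everywhere.

Each summand in (6.6) is an integral with respect to a counting process martingale. It has mean zero and variance $E\int_0^Yg^2\lambda\,dt$. For $0<t\le1$,

$$P(Y\ge t\mid\mathbf x)=\psi(\mathbf x)e^{-t}\big(1+O(K^{-p})\big).\tag{6.8}$$

Hence the coefficient vector of $W$ is an average of $n$ independent centered vectors with squared length $O(K)$, whose covariance matrix tends to the identity in operator norm. Thus $\|W\|^2$ has mean $(1+o(1))I/n$ and variance $O(K/n^2+K^2/n^3)$. This proves the assertion about $\|W\|$.

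The value of $W$ at a point is an average of independent centered variables that are $O(K)$ and have variance $O(K)$. The supremum norm of a member of $G$ is bounded by a constant times its largest absolute value at $O(K)$ fixed points: take the origin and, on each coordinate axis, $m+1$ equally spaced interior points of each $I_k$. Bernstein's inequality now gives the bound on $\|W\|_\infty$.

Set $\langle g,g'\rangle_n=n^{-1}\sum_i\int_0^{Y_i}(gg')(t|\mathbf x_i)\,dt$. We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]. It states that if $\mathbf Z_i$ are independent centered symmetric $I\times I$ matrices of operator norm at most $R$, and $\sum E\mathbf Z_i^2$ has operator norm $\sigma^2$, then

$$P\Big(\Big\|\sum\mathbf Z_i\Big\|_{\rm op}\ge y\Big)\le2I\exp\Big(-\frac{y^2}{2\sigma^2+2Ry/3}\Big).$$

The matrices $\int_0^{Y_i}\mathbf e\mathbf e^\top dt$ are nonnegative definite, have norm $O(K)$, and have means of norm $O(1)$. After centering, therefore, $R\lesssim K$ and $\sigma^2\lesssim nK$. With (6.8), this gives, uniformly over $g,g'\in G$ of unit norm,

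$$\langle g,g'\rangle_n-\langle g,g'\rangle=O_p\big(\sqrt{K\log K/n}+K^{-p}\big)=o_p(K^{-1/2}).\tag{6.9}$$

The vector $\langle\phi,\mathbf e\rangle_n$ has total variance $O(K^{1-2p}/n)$. So, by (6.8) and with the same uniformity,

$$\langle\phi,g\rangle_n-\langle\phi,g\rangle=O_p(K^{-p}\varepsilon_n).\tag{6.10}$$

The derivative of $\ell/n$ at $g$ in the direction $g'$ is

$$\langle W,g'\rangle+\langle\exp\phi-\exp g,\ g'\rangle_n .\tag{6.11}$$

Let $\|g\|=R_0\varepsilon_n$ for a constant $R_0$, so that $\|g\|_\infty=o(1)$, and take $g'=g$. Then (6.11) is at most

$$\big(\|W\|+O(K^{-p})\big)\|g\|-(1+o_p(1))\|g\|^2 .$$

For large $R_0$, this is negative on the whole sphere with probability tending to one. By (6.9), $\ell$ is strictly concave with probability tending to one. On these events it has a unique maximizer, and $\|\widehat\phi\|\le R_0\varepsilon_n$. In particular, $\|\widehat\phi\|_\infty=o_p(1)$.

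Now set (6.11) equal to zero at $g=\widehat\phi$, and write $\exp\phi-\exp\widehat\phi=\phi-\widehat\phi+O(\phi^2+\widehat\phi^2)$. By (6.9) and (6.10),

$$\|\widehat\phi-\Pi\phi-W\|=o_p(K^{-1/2}\varepsilon_n)+O_p\big(\varepsilon_n\|\widehat\phi\|_\infty\big).$$

It follows from (2.1) that $\|\widehat\phi-\Pi\phi-W\|_\infty=o_p(\varepsilon_n+\|\widehat\phi\|_\infty)$. The triangle inequality then yields (6.7). ∎

### Proofs of (i) and (ii)

By passing to subsequences, we may treat two cases separately.

Suppose first that $K^{\gamma'-p}\ge\sqrt{K/n}$, which is the hypothesis of (ii). Since $\gamma''>\gamma'$, (6.5) and Lemma 8 show that $K^{\gamma'-p}$, $\varepsilon_n$, $\|\phi\|_\infty$ and $\|W\|_\infty$ are all $o_p(\|\Pi\phi\|_\infty)$. Hence

$$\|\widehat\phi-\phi-\Pi\phi\|_\infty=o_p(\|\Pi\phi\|_\infty),$$

which gives the first inequality in (i).

Recall that $\Pi\phi$ does not depend on $t$, and choose $\mathbf x_n^\circ$ with $|\Pi\phi(\mathbf x_n^\circ)|\ge\|\Pi\phi\|_\infty/2$. The first assertion of (ii) follows. So does the second, because

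$$\widehat S(t|\mathbf x_n^\circ)-S(t|\mathbf x_n^\circ)=-te^{-t}\,\Pi\phi(\mathbf x_n^\circ)\,(1+o_p(1)).$$

Suppose next that $K^{\gamma'-p}<\sqrt{K/n}$. Then $\|\Pi\phi\|$ and $\|\phi\|_\infty$ are $o(\sqrt{K/n})$. With probability tending to one,

$$\|\Pi\phi+W\|_\infty\ge\|W\|-\|\Pi\phi\|\gtrsim\sqrt{K/n}\asymp\varepsilon_n .$$

The first inequality in (i) now follows from (6.7).

The second inequality in (i) holds because one of its two terms decreases in $K$, the other increases, and they agree at $K=n^{1/(2(p-\gamma')+1)}$. This completes the proof of Theorem 4.
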